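# APPROXIMATE SOLVABILITY OF QUASILINEAR VECTOR KY FAN INEQUALITIES VIA A DEGREE WITHOUT FREDHOLM CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** A mapping between Banach spaces is called quasilinear if, on bounded sets, it is a uniform limit of finite combinations of continuous affine mappings with bounded continuous scalar coefficients. This class contains all bounded linear operators and all compact mappings, and is closed under composition. This paper constructs a mod 2 degree for every quasilinear mapping that is bounded away from zero on the boundary of a bounded open set. No Fredholm, monotonicity, or properness condition is imposed, and a nonzero degree yields approximate zeros. In particular, quasilinear self-mappings of bounded convex bodies have approximate fixed points. In Hilbert spaces, vector Ky Fan inequalities with quasilinear subgradients become solvable after an arbitrarily small linear perturbation, provided that the feasible set has a quasilinear projection and that a boundedness or suitable coercivity condition holds. This covers every continuous affine vector variational inequality on a nonempty bounded set given by finitely many continuous convex quadratic constraints. The perturbation cannot be omitted in general.

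**Keywords** Approximate solvability, noncompact set, quasilinear mapping, topological degree, vector Ky Fan inequality, vector variational inequality.

## 1 Introduction and Preliminaries

The inequality of Fan [1] and the theorem of Hartman and Stampacchia [2] are two basic existence results of equilibrium theory. Yu and Peng [3] extended the former to vector-valued functions on noncompact sets and applied it to vector variational inequalities in reflexive Banach spaces. Their aim was an infinite dimensional form of the degree theoretic results of Han, Huang, and Fang [4], which need no monotonicity. Their argument uses weak semicontinuity, which a norm continuous operator need not supply. Indeed, Example 4.4 below shows that Theorems 3.3–3.5 of [3] fail for an affine operator if continuity is understood in the norm topology.

The known results leave little room beyond weak semicontinuity. It can be relaxed to the pseudomonotonicity of Brézis [5], see also [6]. But Ernst and Théra [7] proved that a linear operator on a Hilbert space must be pseudomonotone if its variational inequalities are solvable on all bounded closed convex sets. By a theorem of Lin and Sternfeld [8], Lipschitz problems on noncompact sets may even lack approximate solutions. Ekeland's principle gives approximate solutions under a triangle inequality on the bifunction [9]. The degrees for compact fields [10], operators of monotone type [11], Fredholm mappings [12], and quasilinear Fredholm mappings [13, 14] all restrict the linear operators that may occur.

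In this paper we show that, for approximate solvability, the linear operators need no restriction at all. We construct a mod 2 degree for a class containing every mapping $x\mapsto A(x)x+K(x)$ whose coefficients $A,K$ are norm continuous with relatively compact ranges (Theorem 2.3). The operators $A(x)$ may have nonclosed ranges or infinite dimensional kernels, and their indices may vary. The main step is that a small finite dimensional perturbation removes all approximate zeros near coefficients whose ranges have infinite codimension (Lemma 2.1). We then prove approximate solvability of quasilinear vector Ky Fan inequalities in Hilbert spaces, on sets with quasilinear projections, under boundedness or coercivity (Theorem 3.4).

All spaces are real. Throughout, $H\ne\{0\}$ is a Hausdorff topological vector space, $C\subset H$ is a closed, convex, and pointed cone, and $e\in\mathrm{int}C$ is fixed. Put
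$$B=\{\ell\in H^*:\ \ell\ge 0\text{ on }C,\ \ell(e)=1\}.$$
The set $B$ is nonempty by separation, and each of its elements is positive on $\mathrm{int}C$. Given $\phi:X\times X\to H$, the vector Ky Fan inequality (for short, VKFI) asks for $x^*\in X$ with
$$\phi(x^*,y)\notin-\mathrm{int}C,\quad\forall y\in X.$$

Let $E\neq\{0\}$ and $G$ be Banach spaces. Denote by $\mathcal A$ the space of continuous affine mappings $p:E\to G$. We write $p(x)=L_px+p(0)$ and use the norm $\|L_p\|+\|p(0)\|$. The space $G$ is identified with the constant mappings in $\mathcal A$.

**Definition 1.1** A *symbol* on a bounded set $D\subset E$ is a bounded continuous mapping $\sigma:D\to\mathcal A$ whose range lies in a finite dimensional subspace. It determines the mapping
$$F_\sigma(x)=\sigma(x)(x).$$
A mapping from a subset of $E$ to $G$ is *quasilinear* if, on each bounded subset of its domain, it is a uniform limit of mappings $F_\sigma$.

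Symbols on $[0,1]\times D$ are defined in the same way, with $F_\sigma(t,x)=\sigma(t,x)(x)$. Uniform limits of these mappings are called *quasilinear homotopies*.

Thus the mappings $F_\sigma$ are the finite sums $\sum_i a_i(x)p_i(x)$ with $p_i\in\mathcal A$ and $a_i$ bounded and continuous. Quasilinear mappings are continuous and bounded on bounded sets. The name follows [14] and is unrelated to quasiconvexity.

**Lemma 1.2** 1) *Quasilinearity is preserved by sums, compositions, uniform limits on bounded sets, and multiplication by continuous real functions that are bounded on bounded sets.*

2) *If $A:D\to L(E,G)$ and $K:D\to G$ are norm continuous and map bounded sets to relatively norm compact sets, then $x\mapsto A(x)x+K(x)$ is quasilinear.*

*Proof* 1) Only compositions need an argument. Let $F_1,F_2$ be quasilinear and let $D_0$ be a bounded subset of the domain of $F_1$. Approximate $F_2$ on the bounded set $F_1(D_0)$ by $\sum_i a_ip_i$. Then $\sum_i(a_i\circ F_1)(p_i\circ F_1)$ approximates $F_2\circ F_1$ on $D_0$, and each $p_i\circ F_1$ is clearly quasilinear.

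2) Compose $(A,K):D\to\mathcal A$ with Schauder projections. ∎

Let $\Phi$ be the set of operators in $L(E,G)$ whose ranges have finite codimension. Such ranges are closed. The *index* of $L\in\Phi$ is $\dim\ker L-\mathrm{codim}\,L(E)\in\mathbb Z\cup\{+\infty\}$, and $L$ is Fredholm when it is finite.

**Lemma 1.3** 1) *The set $\Phi$ and the set of surjective operators are open, and the index is locally constant on $\Phi$.*

2) *If $L$ is Fredholm, $\{x_n\}$ is bounded, and $\{Lx_n\}$ converges, then $\{x_n\}$ has a convergent subsequence.*

3) *If $L\notin\Phi$, $W\subset G$ is a finite dimensional subspace, and $\varepsilon>0$, then there exists $y\in G^*$ with $\|y\|=1$, $y|_W=0$, and $\|L^*y\|<\varepsilon$.*

*Proof* Parts 1) and 2) are classical, see Chapter IV of [15]. If 3) fails, the induced operator $E\to G/W$ has an adjoint that is bounded below, so it is surjective. Then $L(E)+W=G$, contrary to $L\notin\Phi$. ∎

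We also use the finite dimensional mod 2 degree (see [16]). Let $M$ be a smooth manifold without boundary, $P$ a vector space of the same finite dimension, and $\Psi:M\to P$ continuous with compact zero set. Take a relatively compact open neighborhood $U$ of that set. Then $\deg_2\Psi$ is the parity of the number of zeros in $U$ of any smooth mapping that is close enough to $\Psi$ on $\overline U$ and has $0$ as a regular value. This degree is additive, vanishes if $\Psi$ has no zero, and is invariant under homotopies whose total zero set is compact.

## 2 A Degree for Quasilinear Mappings

Put $\Sigma=\{p\in\mathcal A:L_p\notin\Phi\}$. This set is closed and invariant under the addition of constants. We call a symbol $\sigma$ *regular* if
$$\inf\big(\|F_\sigma\|+\mathrm{dist}(\sigma,\Sigma)\big)>0, \tag{1}$$
where the infimum is taken over the domain of $\sigma$ and $\mathrm{dist}(\cdot,\emptyset)=+\infty$.

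**Lemma 2.1** *Let $\sigma$ be a symbol on $D$ or on $[0,1]\times D$, where $D\subset E$ is bounded, and let $\eta>0$. Then there is a continuous mapping $h$ from the domain of $\sigma$ into a finite dimensional subspace of $G$ such that $\|h\|\le\eta$ and $\sigma+h$ is regular.*

*Proof* We may suppose $\Sigma\ne\emptyset$, and we suppress the variable $t$. Let $R\ge1$ bound the norms of the points of $D$. Let $P$ be a subspace of finite dimension $d$ containing the range of $\sigma$. The closure $K$ of this range is compact. Put
$$\varepsilon=\frac{\eta}{24(d+1)R}.$$

Since $K$ has covering dimension at most $d$, it has a finite continuous partition of unity $\{\theta_j\}$ whose supports have diameter less than $\varepsilon$, with at most $d+1$ functions nonzero at any point. Let $J$ be the set of $j$ with $\mathrm{dist}(\mathrm{supp}\,\theta_j,\Sigma)<\varepsilon$. For $j\in J$, choose $q_j\in\Sigma$ such that $\|p-q_j\|<2\varepsilon$ for all $p\in\mathrm{supp}\,\theta_j$.

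We construct $y_j\in G^*$ and $v_j\in G$, $j\in J$, satisfying
$$\|y_j\|=1,\quad \|L_{q_j}^*y_j\|<\varepsilon,\quad y_j(p(0))=0\ \ (p\in P),\quad \|v_j\|\le4,\quad y_i(v_j)=\delta_{ij}. \tag{2}$$
Suppose that the pairs with $i<j$ have been chosen, and let $Y$ be the span of these $y_i$. Choose a finite dimensional subspace $W\subset G$ that contains the earlier $v_i$ and all $p(0)$, $p\in P$, and is so large that $\|y|_W\|\ge\|y\|/2$ for all $y\in Y$. Lemma 1.3 3) gives a unit functional $y_j$ vanishing on $W$ with $\|L_{q_j}^*y_j\|<\varepsilon$. For $y\in Y$,
$$\|y_j-y\|\ge\max\{\|y\|/2,\ 1-\|y\|\}\ge1/3 .$$
The norm of $y_j$ on $\bigcap_{i<j}\ker y_i$ equals $\mathrm{dist}(y_j,Y)$, so it is at least $1/3$. Hence this subspace contains $v_j$ with $y_j(v_j)=1$ and $\|v_j\|\le4$. This proves (2).

Define
$$h(x)=\frac\eta4\sum_{j\in J}\theta_j(\sigma(x))\,v_j .$$
Then $\|h\|\le\eta$ and $\mathrm{dist}(\sigma+h,\Sigma)=\mathrm{dist}(\sigma,\Sigma)$. Suppose that $\mathrm{dist}(\sigma(x),\Sigma)<\varepsilon$. Some $j$ satisfies $\theta_j(\sigma(x))\ge1/(d+1)$, and this $j$ belongs to $J$. Since $\|L_{\sigma(x)}^*y_j\|<3\varepsilon$, it follows from (2) that
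$$\|F_{\sigma+h}(x)\|\ge y_j\big(F_\sigma(x)+h(x)\big)\ge\frac{\eta}{4(d+1)}-3\varepsilon R=\frac{\eta}{8(d+1)}.$$
Thus (1) holds for $\sigma+h$. ∎

Let $\Omega\subset E$ be nonempty, bounded, and open. Let $\sigma$ be a regular symbol on $\overline\Omega$ such that $F_\sigma$ has no zero on $\partial\Omega$. We will count only the points of
$$Z(\sigma)=\{x\in\Omega:\ F_\sigma(x)=0,\ L_{\sigma(x)}\text{ is Fredholm of index }0\}.$$

This set is compact. Indeed, let $x_n\in Z(\sigma)$. Along a subsequence, $\sigma(x_n)\to p$, and $p\notin\Sigma$ by (1). By Lemma 1.3 1), $L_p$ is Fredholm of index $0$. Since $p(x_n)\to0$, Lemma 1.3 2) gives a further subsequence converging to some $x\in\overline\Omega$. Then $\sigma(x)=p$ and $F_\sigma(x)=0$, so $x\in Z(\sigma)$.

Call a finite dimensional subspace $P\subset\mathcal A$ *adapted* to $\sigma$ if it contains the range of $\sigma$ and
$$L_{\sigma(x)}(E)+(P\cap G)=G,\quad\forall x\in Z(\sigma).$$
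Adapted subspaces exist because $Z(\sigma)$ is compact and surjectivity is an open condition. For such a subspace, put
$$M_P=\{(x,p)\in\Omega\times P:\ p(x)=0,\ L_p\text{ is Fredholm of index }0,\ L_p(E)+(P\cap G)=G\}.$$
The last two conditions are open. At each point of $M_P$, the smooth mapping $(x,p)\mapsto p(x)$ has derivative $(\xi,q)\mapsto L_p\xi+q(x)$, which is surjective and Fredholm of index $\dim P$. Hence $M_P$ is a smooth manifold of dimension $\dim P$. The continuous mapping
$$\Psi_P:M_P\to P,\qquad\Psi_P(x,p)=p-\sigma(x),$$
has the compact zero set $\{(x,\sigma(x)):x\in Z(\sigma)\}$. We define
$$d(\sigma,\Omega)=\deg_2\Psi_P .$$

**Lemma 2.2** 1) *The number $d(\sigma,\Omega)$ does not depend on the adapted subspace.*

2) *Let $\sigma$ be a symbol on $[0,1]\times\overline\Omega$ such that $F_\sigma$ is bounded away from zero on $[0,1]\times\partial\Omega$. If $\sigma_0=\sigma(0,\cdot)$ and $\sigma_1=\sigma(1,\cdot)$ are regular, then $d(\sigma_0,\Omega)=d(\sigma_1,\Omega)$.*

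*Proof* 1) The sum of two adapted subspaces is adapted. So it suffices to compare an adapted $P$ with $P'=P\oplus Q$. Denote the two projections by $\pi_P$ and $\pi_Q$. All zeros of $\Psi_{P'}$ lie in the open subset $M'$ of $M_{P'}$ on which $L_p(E)+(P\cap G)=G$. We have
$$\Psi_{P'}(x,p)=(\pi_Pp-\sigma(x),\ \pi_Qp).$$

The second component is a submersion on $M'$. Indeed, for $q\in Q$ there are $\xi\in E$ and $v\in P\cap G$ with $L_p\xi+v+q(x)=0$, and then $(\xi,v+q)$ is a tangent vector mapped to $q$. The zero set of this submersion is $M_P$.

Replace the first component by a close smooth approximation whose restriction to $M_P$ has $0$ as a regular value. The resulting mappings on $M'$ and on $M_P$ have the same zeros, and all of them are regular. Hence the degrees agree.

2) Suppose first that $\sigma$ is regular. The compactness argument above applies to $\{(t,x):x\in Z(\sigma(t,\cdot))\}$, so one subspace $P$ is adapted for all $t$. Then $p-\sigma(t,x)$ is a homotopy on $M_P$ with compact total zero set, and the assertion follows.

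In general, apply Lemma 2.1 with $\eta$ smaller than the infimum of $\|F_\sigma\|$ on $[0,1]\times\partial\Omega$ and smaller than the infima in (1) for $\sigma_0$ and $\sigma_1$. The symbol $\sigma+h$ and the two symbols
$$(s,x)\mapsto\sigma_i(x)+s\,h(i,x),\qquad s\in[0,1],\ i=0,1,$$
are regular and give no zero on $[0,1]\times\partial\Omega$. Three applications of the first case finish the proof. ∎

**Theorem 2.3** *Let $E$ and $G$ be Banach spaces. To each nonempty bounded open set $\Omega\subset E$ and each quasilinear mapping $F:\overline\Omega\to G$ with*
$$\delta:=\inf_{x\in\partial\Omega}\|F(x)\|>0,$$
*one can assign $\deg(F,\Omega)\in\mathbb Z_2$ so that*

1) *if $F$ is the restriction of a continuous affine bijection whose zero lies in $\Omega$, then $\deg(F,\Omega)=1$;*

2) *if $\Omega_1,\Omega_2$ are disjoint nonempty open subsets of $\Omega$ and $F$ is bounded away from zero on $\overline\Omega\setminus(\Omega_1\cup\Omega_2)$, then $\deg(F,\Omega)=\deg(F,\Omega_1)+\deg(F,\Omega_2)$;*

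3) *the degree is invariant under quasilinear homotopies that are bounded away from zero on $[0,1]\times\partial\Omega$; and*

4) *if $\deg(F,\Omega)=1$, then the closure of $F(\Omega)$ contains every $v\in G$ with $\|v\|\le\delta$.*

*Proof* By Definition 1.1 and Lemma 2.1, $F$ is a uniform limit of mappings $F_\sigma$ with $\sigma$ regular. Choose one with $\sup\|F-F_\sigma\|<\delta/2$ and set
$$\deg(F,\Omega)=d(\sigma,\Omega).$$
For two choices $\sigma_0,\sigma_1$, the symbol $(1-t)\sigma_0+t\sigma_1$ satisfies the assumptions of Lemma 2.2 2). So the degree is well defined.

1) Take the constant symbol $\sigma=F$, which is regular. Near the only zero of $\Psi_P$, the manifold $M_P$ is parametrized by $p\mapsto(p^{-1}(0),p)$. In this chart $\Psi_P$ is $p\mapsto p-F$, so its degree is $1$.

2) Choose a regular $\sigma$ such that $\sup\|F-F_\sigma\|$ is less than half the infimum of $\|F\|$ on $\overline\Omega\setminus(\Omega_1\cup\Omega_2)$. It computes all three degrees, and the additivity of $\deg_2$ applies.

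3) By Lemma 2.1, the homotopy can be uniformly approximated by $F_\sigma$ with $\sigma$ regular on $[0,1]\times\overline\Omega$. The slices of $\sigma$ are regular, so Lemma 2.2 2) applies.

4) Let $\|v\|<\delta$. The homotopy $F-tv$ gives $\deg(F-v,\Omega)=1$. Hence every sufficiently close approximation $F_\sigma$ of $F-v$ with $\sigma$ regular has a zero in $\Omega$. Therefore $v\in\overline{F(\Omega)}$. The case $\|v\|=\delta$ follows by closedness. ∎

The following corollary gives approximate forms of Brouwer's theorem and of the exceptional family alternative.

**Corollary 2.4** *Let $E\ne\{0\}$ be a Banach space. Then*

1) *if $X\subset E$ is bounded, closed, and convex with nonempty interior, and $g:X\to E$ is quasilinear with $g(\partial X)\subset X$, then $\inf_{x\in X}\|x-g(x)\|=0$;*

2) *there is no quasilinear retraction of the closed unit ball onto the unit sphere; and*

3) *if $F:E\to E$ is quasilinear, $R>0$, and $\inf_{\|x\|\le R}\|F(x)\|>0$, then*
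$$\inf\{\|F(x)+\lambda x\|:\ \|x\|=R,\ \lambda\ge0\}=0 .$$

*Proof* 1) After a translation, $X$ contains the ball of some radius $r>0$ about $0$. Let $0<\theta<1$. For $x\in\partial X$ and $t\in[0,1]$, the ball of radius $(1-\theta)r$ about $t\theta g(x)$ lies in $X$. Hence $\|x-t\theta g(x)\|\ge(1-\theta)r$. Theorem 2.3 gives $\inf_X\|x-\theta g(x)\|=0$. Since $g$ is bounded, we may let $\theta\to1$.

2) The linear homotopy to the identity would give such a retraction degree $1$. This contradicts Theorem 2.3 4).

3) Suppose that the displayed infimum is $c>0$. On the sphere of radius $R$, the norm of $(1-t)x+tF(x)$ is at least $tc$ for all $t$, and at least $R/2$ for all small $t$. So $F$ has degree $1$ on the ball, again contrary to Theorem 2.3 4). ∎

**Remark 2.5** The fixed point free mapping $x\mapsto(\sqrt{1-\|x\|^2},x_0,x_1,\cdots)$ of the unit ball of $\ell^2$, a variant of Kakutani's example [17], is quasilinear. Thus the infimum in Corollary 2.4 1) need not be attained. Lipschitz retractions of the ball onto the sphere exist in every infinite dimensional space [18]. By Corollary 2.4 2), none can be assembled from bounded linear operators, compact mappings, and bounded continuous scalar functions through the operations of Lemma 1.2.

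**Remark 2.6** Counting zeros mod 2 for Fredholm mappings, and reducing quasilinear Fredholm mappings to finite dimensions, are classical ideas [12–14]. The new ingredient is Lemma 2.1, which isolates the zeros of index $0$ and allows homotopies to cross the non-Fredholm operators.

## 3 Approximate Solvability of VKFIs

From now on, $E$ is a Hilbert space with inner product $(\cdot,\cdot)$. A nonempty closed convex set $X$ is said to have a *quasilinear projection* if its metric projection $\Pi_X$ is quasilinear.

By Lemma 1.2, closed affine subspaces, closed balls, and compact convex sets have quasilinear projections, and the property passes to finite products. The second order cone $\Lambda=\{(u,s):\|u\|\le s\}$ over any Hilbert space also has it. Indeed,
$$\Pi_\Lambda(u,s)=(\alpha(u,s)u,\ \beta(u,s)),$$
where $\beta$ is a Lipschitz real function. The function $\alpha\in[0,1]$ equals $1$ on $\Lambda\setminus\{0\}$, equals $0$ on $-\Lambda$, and equals $(\|u\|+s)/(2\|u\|)$ elsewhere. It is continuous off the origin, and replacing it by $\alpha\min\{1,n\|(u,s)\|\}$ gives uniform quasilinear approximations.

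**Lemma 3.1** *Let $K_0\subset E$ and $K_j\subset E_j$, $j=1,2,\cdots,k$, be subsets of Hilbert spaces with quasilinear projections, and let $p_j:E\to E_j$ be continuous and affine. Suppose that some $a\in K_0$ satisfies $p_j(a)\in\mathrm{int}K_j$ for all $j\ge1$. Then*
$$X=\{x\in K_0:\ p_j(x)\in K_j,\ j=1,2,\cdots,k\}$$
*has a quasilinear projection.*

*Proof* For $N\ge1$ and $z\in E$, let $x_N(z)$ be the minimizer over $K_0$ of
$$\psi(x)=\frac12\|x-z\|^2+\frac N2\sum_{j=1}^k\mathrm{dist}(p_j(x),K_j)^2 .$$
Comparison with $\Pi_Xz$ gives
$$\|x_N-z\|^2+N\sum_{j=1}^k\mathrm{dist}(p_j(x_N),K_j)^2\le\|\Pi_Xz-z\|^2. \tag{3}$$
The gradient
$$\nabla\psi(x)=x-z+N\sum_{j=1}^kL_{p_j}^*\big(p_j(x)-\Pi_{K_j}p_j(x)\big)$$
is strongly monotone with constant $1$ and Lipschitz with a constant $c\geq1$ independent of $z$. Hence $x\mapsto\Pi_{K_0}(x-c^{-2}\nabla\psi(x))$ is a contraction with constant $\sqrt{1-c^{-2}}$ and fixed point $x_N(z)$. Its iterates starting from $a$ are quasilinear in $z$. By (3), they converge uniformly on bounded sets, so $x_N$ is quasilinear.

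Now let $z$ range over a bounded set. All estimates below are uniform in $z$. By (3), $\delta_N:=\max_j\mathrm{dist}(p_j(x_N),K_j)=O(N^{-1/2})$. Choose $r>0$ such that each $K_j$, $j\ge1$, contains the closed ball of radius $r$ about $p_j(a)$. By convexity,
$$x_N'=\frac{rx_N+\delta_Na}{r+\delta_N}\in X,$$
and $\|x'_N-x_N\|=O(N^{-1/2})$. The projection inequality and (3) yield
$$\|x_N'-\Pi_Xz\|^2\le\|x_N'-z\|^2-\|\Pi_Xz-z\|^2=O(N^{-1/2}).$$
Thus $x_N\to\Pi_X$ uniformly on bounded sets. ∎

**Corollary 3.2** *If $g_1,g_2,\cdots,g_k$ are continuous convex polynomials of degree at most two on $E$ and $X=\{x:g_j(x)\le0,\ \forall j\}$ is nonempty, then $X$ has a quasilinear projection.*

*Proof* Let $K_0$ be the closed affine hull of $X$. If $g_j$ vanishes on the convex set $X$, then it vanishes on $K_0$ and may be discarded. Each remaining $g_j$ is negative somewhere on $X$. By averaging, all of them are negative at one point $a\in X$.

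Write $g_j(x)=\|S_jx\|^2-s_j(x)$ with $S_j$ bounded and linear and $s_j$ continuous and affine. Put $p_j(x)=((2S_jx,\,1-s_j(x)),\,1+s_j(x))$. Then $g_j(x)\le0$ if and only if $p_j(x)\in\Lambda$, and $p_j(a)\in\mathrm{int}\Lambda$. Lemma 3.1 applies. ∎

**Theorem 3.3** *Let $X\subset E$ be a bounded set with a quasilinear projection, and let $\tau:X\to E$ be quasilinear. Then, for a dense set of $h\in E$, there exists $x^*\in X$ such that*
$$(\tau(x^*)-h,\ y-x^*)\ge0,\quad\forall y\in X. \tag{4}$$

*Proof* We use Robinson's normal mapping [19],
$$F(z)=z-\Pi_Xz+\tau(\Pi_Xz).$$
It is quasilinear, and $\|F(z)-z\|\le M$ on $E$ for some constant $M$. On the sphere of radius $R>M$, the homotopy $z+t(F(z)-z)$ has norm at least $R-M$. By Theorem 2.3, $\overline{F(E)}$ contains the ball of radius $R-M$ about $0$. Since $R$ is arbitrary, $F(E)$ is dense.

If $h=F(z)$ and $x^*=\Pi_Xz$, then $\tau(x^*)-h=x^*-z$. Thus (4) is the variational characterization of the projection. ∎

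We now pass to vector-valued functions and unbounded sets.

**Theorem 3.4** *Let $X$ be a subset of a Hilbert space $E$ with a quasilinear projection. Let $\widehat x\in E$, $\rho>\mathrm{dist}(\widehat x,X)$, and $S=\{x\in X:\|x-\widehat x\|=\rho\}$. Suppose that $\phi:X\times X\to H$ satisfies the following conditions:*

(i) *there are $\ell_1,\cdots,\ell_m\in B$ and quasilinear mappings $\tau_1,\cdots,\tau_m:X\to E$ such that*
$$\ell_i(\phi(x,y))\ge(\tau_i(x),\,y-x),\quad\forall x,y\in X,\ i=1,2,\cdots,m;$$

(ii) *one of the following holds:*

(a) *there is $\delta>0$ such that, for each $x\in S$, some $y\in X$ satisfies $\|y-\widehat x\|\le\rho$ and $\phi(x,y)\in-\delta e-C$;*

(b) *$\widehat x\in X$ and $\min_i\ell_i(\phi(x,\widehat x))\le0$ for each $x\in S$.*

*Then, for every $\varepsilon>0$, there exist $x^*\in X$ and $h\in E$ with $\|x^*-\widehat x\|<\rho$ and $\|h\|<\varepsilon$ such that*

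1) *$\phi(x^*,y)-(h,y-x^*)e\notin-\mathrm{int}C$ for all $y\in X$; and*

2) *$\phi(x^*,y)+\varepsilon\|y-x^*\|e\notin-\mathrm{int}C$ for all $y\in X$.*

*Proof* By Lemma 3.1, the set $X_\rho=\{x\in X:\|x-\widehat x\|\le\rho\}$ has a quasilinear projection. We first choose continuous weights $w_i\ge0$ with sum $1$, and a number $\eta\ge0$.

In case (a), take $w_1=1$ and $\eta=0$. In case (b), take $\eta=\varepsilon/(2\rho)$ and $\delta=\eta\rho^2/2$. Put $c_i(x)=(\tau_i(x),x-\widehat x)$, and let $w_i(x)$ be proportional to
$$\max\{0,\ c_i(x)-\max_jc_j(x)+\delta\}.$$
The sum of these numbers is at least $\delta$, so the weights are continuous. In both cases
$$\tau(x)=\sum_{i=1}^mw_i(x)\tau_i(x)+\eta(x-\widehat x)$$
is quasilinear.

We claim that, for each $x\in S$, there exists $y\in X_\rho$ with
$$(\tau(x),y-x)\le-\delta. \tag{5}$$
In case (a) this follows from (i). In case (b), condition (i) gives $\max_jc_j(x)\ge0$, and hence $\sum_iw_i(x)c_i(x)\ge-\delta$. Therefore $(\tau(x),\widehat x-x)\le\delta-\eta\rho^2=-\delta$, as claimed.

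By Theorem 3.3, there are $x^*\in X_\rho$ and $h_0$ with $\|h_0\|<\min\{\varepsilon/2,\delta/(2\rho)\}$ such that
$$(\tau(x^*)-h_0,\ y-x^*)\ge0,\quad\forall y\in X_\rho. \tag{6}$$
By (5), $x^*\notin S$. So every segment from $x^*$ to a point of $X$ begins inside $X_\rho$, and (6) holds for all $y\in X$.

Set $h=h_0-\eta(x^*-\widehat x)$ and $\ell=\sum_iw_i(x^*)\ell_i\in B$. Then $\|h\|<\varepsilon$, and (i) and (6) give
$$\ell(\phi(x^*,y))\ge(h,y-x^*)\ge-\varepsilon\|y-x^*\|,\quad\forall y\in X.$$
Both conclusions follow because $\ell(e)=1$ and $\ell$ is negative on $-\mathrm{int}C$. ∎

**Remark 3.5** Condition (i) holds if $\phi(x,x)\in C$ and each $\ell_i(\phi(x,\cdot))$ has a subgradient at $x$ that depends quasilinearly on $x$. Condition (ii) holds for large $\rho$ when $X$ is bounded. Condition (a) is a uniform version, on a single sphere, of the coercivity in Theorem 2.6 and Lemma 2.9 of [3]. Condition (b) asks only one criterion to favor $\widehat x$ weakly, and that criterion may depend on $x$. No weak semicontinuity is assumed. We make no claim for sets without quasilinear projections.

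## 4 Applications to Vector Variational Inequalities and Games

Let $T:X\to L(E,H)$, and write $\langle T(x),u\rangle$ for the value of $T(x)$ at $u$. The vector variational inequality (for short, VVI) is the VKFI for $\phi(x,y)=\langle T(x),y-x\rangle$. For $\ell\in B$, let $T_\ell(x)\in E$ represent the functional $\ell\circ T(x)$.

We call $T$ *affine* if $\langle T(x),u\rangle=b(x,u)-f(u)$, where $b:E\times E\to H$ is continuous and bilinear and $f\in L(E,H)$. In this case $T_\ell(x)=A_\ell x-f_\ell$ with $A_\ell$ bounded and linear.

**Theorem 4.1** *Let $X$ be a subset of a Hilbert space with a quasilinear projection, and let $T_\ell$ be quasilinear for some $\ell\in B$. Suppose that $X$ is bounded, or that $\langle T(x),y-x\rangle$ satisfies condition* (ii)(a) *of Theorem 3.4. Then, for every $\varepsilon>0$, there exist $x^*\in X$ and $h\in E$ with $\|h\|<\varepsilon$ such that*
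$$\langle T(x^*),y-x^*\rangle-(h,y-x^*)e\notin-\mathrm{int}C,\quad\forall y\in X.$$
*In particular, this holds for every affine $T$ on every bounded set of the form in Corollary 3.2.*

*Proof* Apply Theorem 3.4 with $m=1$ and $\tau_1=T_\ell$. ∎

Exact solvability and compactness, the two conclusions studied in [3], follow under an additional Fredholm condition.

**Theorem 4.2** *Let $\dim H<\infty$ and let $T$ be affine. Let $X$ be a bounded set as in Corollary 3.2, with $g_j(a)<0$ for some $a$ and all $j$, and let $Q_j$ be the Hessian of $g_j$. Denote by $B_0$ the set of $\ell\in B$ such that $A_\ell+\sum_j\lambda_jQ_j$ is Fredholm for all $\lambda_1,\cdots,\lambda_k\ge0$. Then*

1) *if $B_0\ne\emptyset$, the VVI has a solution; and*

2) *if $B_0=B$, its solution set is norm compact.*

*Proof* Suppose that $\ell_n\to\ell\in B_0$, $h_n\to0$, and $x_n$ solves (4) with $\tau=T_{\ell_n}$ and $h=h_n$. By the Kuhn–Tucker theorem, there are $\lambda_{nj}\ge0$ with
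$$T_{\ell_n}(x_n)-h_n+\sum_j\lambda_{nj}\nabla g_j(x_n)=0,\qquad\lambda_{nj}g_j(x_n)=0 .$$
Taking the inner product with $a-x_n$ and using convexity, we obtain
$$\sum_j\lambda_{nj}|g_j(a)|\le(T_{\ell_n}(x_n)-h_n,\ a-x_n).$$
So the multipliers are bounded, and we may suppose $\lambda_{nj}\to\lambda_j$. Then $(A_\ell+\sum_j\lambda_jQ_j)x_n$ converges. By Lemma 1.3 2), a subsequence of $\{x_n\}$ converges in norm. Its limit solves (4) with $\tau=T_\ell$ and $h=0$, and hence solves the VVI.

For 1), take $\ell_n=\ell$ and obtain $x_n,h_n$ from Theorem 3.3.

For 2), let $\{x_n\}$ be a sequence of solutions. Separating the convex set $\{\langle T(x_n),y-x_n\rangle:y\in X\}$ from $-\mathrm{int}C$ gives $\ell_n\in B$ such that $x_n$ solves (4) with $\tau=T_{\ell_n}$ and $h=0$. Since $B$ is compact, the first paragraph applies to a subsequence. ∎

Next, consider a multiobjective game with finitely many players. Player $\nu$ chooses $x_\nu$ in a subset $X_\nu$ of a Hilbert space $E_\nu$ and has the cost $J_\nu:\prod_\mu E_\mu\to H$.

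**Theorem 4.3** *Suppose that, for each player $\nu$,*

(i) *$X_\nu$ is bounded and has a quasilinear projection; and*

(ii) *for some $\ell_\nu\in B$, the function $\ell_\nu\circ J_\nu$ is convex and differentiable in $x_\nu$, and its gradient in $x_\nu$ is a quasilinear function of $x$.*

*Then, for every $\varepsilon>0$, there exists $x^*\in X=\prod_\nu X_\nu$ such that*
$$J_\nu(y_\nu,x^*_{-\nu})-J_\nu(x^*)+\varepsilon e\notin-\mathrm{int}C,\quad\forall\nu,\ \forall y_\nu\in X_\nu .$$

*Proof* Apply Theorem 3.3 to the vector of partial gradients, with $\|h\|\,\mathrm{diam}X\le\varepsilon$. In (4), take $y=(y_\nu,x^*_{-\nu})$. Convexity gives $\ell_\nu(J_\nu(y)-J_\nu(x^*))\ge-\varepsilon$, which implies the assertion. ∎

In particular, a game with continuous quadratic real costs, each convex in the player's own variable, has pure $\varepsilon$-Nash equilibria whenever the strategy sets are bounded and of the form in Corollary 3.2. The bounded operators coupling the players are arbitrary.

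We finish with two examples, in which $H=\mathbb R$, $C=[0,+\infty)$, and $e=1$.

**Example 4.4** On $E=\ell^2$, define the affine operator
$$T(x_0,x_1,x_2,\cdots)=(-1,\ x_0-1,\ x_1,\ x_2,\cdots).$$
Writing $x(\zeta)=\sum_nx_n\zeta^n$ for $|\zeta|<1$, the equation $T(x)+\lambda x=0$ becomes
$$(\zeta+\lambda)x(\zeta)=1+\zeta .$$
For $0\le\lambda<1$ it has no solution, as is seen at $\zeta=-\lambda$. For $\lambda\ge1$ its solution satisfies $\|x\|\le1$, because $|1+\zeta|\le|\lambda+\zeta|$ when $|\zeta|=1$.

On the closed ball of radius $2$, a solution of the VVI would satisfy $T(x)+\lambda x=0$ with $\lambda\ge0$, where $\lambda=0$ or $\|x\|=2$. This is impossible. So one cannot take $h=0$ in Theorem 4.1.

Now let $X=E$. If $\|x\|>1$, then $T(x)$ is not a nonpositive multiple of $x$. Hence some $y$ with $\|y\|<\|x\|$ satisfies $(T(x),y-x)<0$. The coercivity conditions of Theorems 3.3–3.5 in [3] therefore hold, with $\widehat x=0$ and with $X_n$ the ball of radius $n$. But $\|T(x)\|\ge1$ for all $x$, so (4) with $\tau=T$ has no solution for any $\|h\|<1$. Thus norm continuity is insufficient in those theorems, and the uniform margin $\delta$ in Theorem 3.4 (ii)(a) cannot be dropped.

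**Example 4.5** Let $X$ be the closed unit ball of $L^2[0,1]$. For $0\le s\le1$, put $(U_sx)(t)=x(t/s)$ for $t<s$ and $(U_sx)(t)=0$ otherwise. The operators $U_s$ have norm at most $1$ and depend continuously on $s$ in the strong operator topology. Following the classical contraction of the sphere, define
$$T(x)=U_sx+\mathbf 1_{(s,1]},\qquad s=\|x\|^2 .$$
This mapping is norm continuous, equals $x$ on the unit sphere, and satisfies $\|T(x)\|^2=s^2+1-s\ge3/4$.

A solution of (4) with $\tau=T$ would give either $h=T(x^*)$, or $h=(1+\lambda)x^*$ with $\|x^*\|=1$ and $\lambda\ge0$. So there is none when $\|h\|<\sqrt3/2$. Hence quasilinearity cannot be replaced by continuity in Theorem 3.3, and the operator norm cannot be replaced by the strong operator topology in Lemma 1.2 2).

## References

[1] Fan K, A minimax inequality and applications, *Inequalities* III (ed. by Shisha O), Academic Press, New York, 1972, 103–113.

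[2] Hartman P and Stampacchia G, On some non-linear elliptic differential-functional equations, *Acta Math.*, 1966, **115**: 271–310.

[3] Yu J and Peng D T, Solvability of vector Ky Fan inequalities with applications, *J. Syst. Sci. Complex.*, 2013, **26**: 978–990.

[4] Han J Y, Huang Z H, and Fang S C, Solvability of variational inequality problems, *J. Optim. Theory Appl.*, 2004, **122**(3): 501–520.

[5] Brézis H, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Ann. Inst. Fourier*, 1968, **18**(1): 115–175.

[6] Steck D, Brezis pseudomonotonicity is strictly weaker than Ky-Fan hemicontinuity, arXiv:1810.03995, 2018.

[7] Ernst E and Théra M, A converse to the Lions-Stampacchia theorem, *ESAIM Control Optim. Calc. Var.*, 2009, **15**: 810–817.

[8] Lin P K and Sternfeld Y, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.*, 1985, **93**: 633–639.

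[9] Bianchi M, Kassay G, and Pini R, Ekeland's principle for vector equilibrium problems, *Nonlinear Anal.*, 2007, **66**: 1454–1464.

[10] Leray J and Schauder J, Topologie et équations fonctionnelles, *Ann. Sci. École Norm. Sup.*, 1934, **51**: 45–78.

[11] Browder F E, Fixed point theory and nonlinear problems, *Bull. Amer. Math. Soc.*, 1983, **9**: 1–39.

[12] Smale S, An infinite dimensional version of Sard's theorem, *Amer. J. Math.*, 1965, **87**: 861–866.

[13] Shnirel'man A I, The degree of a quasi-ruled mapping and a nonlinear Hilbert problem, *Mat. Sb.*, 1972, **89**(131): 366–389 (in Russian).

[14] Fitzpatrick P M and Pejsachowicz J, Orientation and the Leray-Schauder theory for fully nonlinear elliptic boundary value problems, *Mem. Amer. Math. Soc.*, 1993, **101**(483).

[15] Kato T, *Perturbation Theory for Linear Operators*, 2nd ed., Springer-Verlag, Berlin, 1976.

[16] Hirsch M W, *Differential Topology*, Springer-Verlag, New York, 1976.

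[17] Kakutani S, Topological properties of the unit sphere of a Hilbert space, *Proc. Imp. Acad. Tokyo*, 1943, **19**: 269–271.

[18] Benyamini Y and Sternfeld Y, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.*, 1983, **88**: 439–445.

[19] Robinson S M, Normal maps induced by linear transformations, *Math. Oper. Res.*, 1992, **17**: 691–714.
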